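# AN ELEMENTARY APPROACH TO THE LOWER LEVEL EQUILIBRIUM OF STOCHASTIC PROGRAMS WITH STRONGLY MONOTONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a parametric complementarity problem whose defining function is continuously differentiable and uniformly strongly monotone. A theorem of H. Xu states that the solution is unique, locally Lipschitz and piecewise smooth, and it estimates the Clarke Jacobians of the solution through the min or Fischer–Burmeister reformulation. We give a short proof that uses only compactness, the first order condition at a minimum, and the classical implicit function theorem. One correction is necessary: in general, the Clarke Jacobian estimates need a convex hull. Using also the mean value theorem for Lipschitz maps, we prove the estimates as originally printed when the lower level variable or the parameter concerned is scalar. In all other dimensions we give a counterexample to the printed form.

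**Key words.** complementarity constraints, lower level equilibrium, piecewise smoothness, generalized Jacobian

**AMS subject classifications.** 90C15, 90C31, 90C33

## 1. Introduction.

In a stochastic mathematical program with complementarity constraints, an upper level decision $x\in\mathcal X\subset\mathbb R^m$ is taken first. A random vector then takes a value $t\in\mathcal T\subset\mathbb R^l$, and the lower level responds with a solution $y\in\mathbb R^n$ of

$$0\le y\perp F(x,y,t)\ge 0. \tag{1}$$

Implicit programming substitutes the solution $y(x,t)$ into the expected cost. It therefore depends on the regularity of $y(x,t)$ and on estimates of its generalized derivatives.

Xu [14, Theorem 2.3] stated such results for continuously differentiable, uniformly strongly monotone $F$. His proof cites four results: an existence theorem for (1), a uniform nonsingularity result derived from Jiang and Qi [9], a version of Clarke's implicit function theorem [4] with a Jacobian formula, and the piecewise smooth implicit function theorem of Ralph and Xu [13].

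More direct arguments are known for parts of the theorem. Existence goes back to Karamardian [10]. It can also be obtained from a projection and contraction argument, or from a merit function as in Geiger and Kanzow [8]. Lipschitz continuity follows from strong monotonicity, and piecewise smoothness from an enumeration of active sets; see Dafermos [5] and the monographs [6, 12].

Xu's Jacobian estimate is more delicate. It involves the Clarke Jacobian of the whole reformulated system, and this can exclude matrices that the active set estimate admits. The most direct route to such an estimate that we know in the literature is the conservative Jacobian calculus of Bolte, Le, Pauwels, and Silveti-Falls [2], which is applied to monotone inclusions in [3]. It requires path differentiability of the system, an implicit differentiation theorem, and the minimality of the Clarke Jacobian among convex-valued conservative Jacobians.

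In this paper we replace that calculus by one observation. Along the solution, $y_i$ and $F_i$ are nonnegative functions of the parameters, so their derivatives vanish at their zeros whenever these derivatives exist. As a result, at a point where the solution is differentiable, *every* generalized Jacobian of the system satisfies the implicit differentiation identity, term by term. The estimate follows by taking a limit. We obtain existence from a first order condition as well, so no existence theorem for (1) is cited.

The Lipschitz and active set arguments below are the standard ones. The existence argument minimizes the residual of the normal map, an idea used algorithmically by Ferris and Ralph [7]. The vanishing of the derivatives of degenerate components is familiar from differentiability criteria such as that of Kyparisis [11]. What we have not found in earlier work is its use to remove nonsmooth calculus from the Jacobian estimate.

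The theorem in [14] cannot be proved exactly as printed, because its Clarke Jacobian inclusions lack a convex hull. A related failure for general Lipschitz equations appears in [2, Example 1]. We prove every other assertion of the theorem, the inclusions with a convex hull in all dimensions, and the printed inclusions in exactly those dimensions in which they are valid.

Section 2 contains the theorem and its proof, followed by the scalar cases and the counterexample. The proof for the scalar cases is in the appendix.

## 2. Reformulation and characterization.

Throughout, $F$ takes values in $\mathbb R^n$ and is continuously differentiable on an open set containing $\mathbb R^m\times\mathbb R^n_+\times\mathbb R^l$. We put $p=(x,t)$ and $\mathcal P=\mathcal X\times\mathcal T$, and we also write $F(p,y)$ for $F(x,y,t)$. Norms are Euclidean, and positive definite matrices need not be symmetric.

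### 2.1. Reformulation of the constraints.

Let $\phi(a,b)$ be either $\min(a,b)$ or the Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$. Then (1) is equivalent to

$$\Phi(p,y)=0,\qquad\text{where }\ \Phi_i(p,y):=\phi(y_i,F_i(p,y)),\quad i=1,\dots,n. \tag{2}$$

For a locally Lipschitz map $H$, let $\partial_BH(z)$ be the set of limits of $\nabla H(z_k)$ as $z_k\to z$ through points of differentiability. The Clarke Jacobian is $\partial H(z):=\operatorname{conv}\partial_BH(z)$. The mapping $\partial_BH$ is locally bounded. Its graph is closed, being the closure of the graph of $\nabla H$.

The sets $\partial_B\Phi$ are nonempty because $\Phi$ is differentiable on a dense set. Indeed, the Fischer–Burmeister system is smooth wherever all $y_i\ne0$, and the min system is smooth off the nowhere dense boundaries of the closed sets $\{y_i=F_i\}$. Reading the definition row by row gives

$$\partial_B\Phi\subset\partial\Phi\subset\partial_C\Phi:=\partial\Phi_1\times\dots\times\partial\Phi_n. \tag{3}$$

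We write elements of these sets as $(U,R,V)$, with blocks corresponding to $x$, $y$, and $t$. Their structure is well known (cf. [6, 9]), and we include a direct proof.

PROPOSITION 2.1.

(i) *If $\Phi(p,y)=0$, then every element of $\partial_C\Phi(p,y)$ has the form*

$$(U,R,V)=(B\nabla_xF,\ A+B\nabla_yF,\ B\nabla_tF),$$

*where $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$ satisfy $a_iy_i=b_iF_i(p,y)=0$ and*

$$a_i\ge0,\quad b_i\ge0,\quad a_i+b_i>0,\qquad i=1,\dots,n. \tag{4}$$

(ii) *If $M$ is positive definite and* (4) *holds, then $A+BM$ is nonsingular.*

*Proof.* Part (i). Let $D$ be the closed unit disc centered at $(1,1)$. Its points satisfy (4). Wherever $\Phi_i$ is differentiable,

$$\nabla\Phi_i=a\nabla y_i+b\nabla F_i\quad\text{for some }(a,b)\in D.$$

If $\phi$ is differentiable at $(y_i,F_i)$, this is the chain rule. Otherwise the nonnegative function $y_i-\Phi_i$ (for min) or $y_i+F_i-\Phi_i$ (for Fischer–Burmeister) is zero at the point. Its gradient is then zero, and we take $(1,0)$ or $(1,1)$, respectively.

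Since $D$ is compact and convex and $\nabla F$ is continuous, the representation extends to all elements of $\partial\Phi_i$. If $y_i>0=F_i$, then $\phi$ is smooth near $(y_i,F_i)$ with gradient $(0,1)$, and we take this pair. If $F_i>0=y_i$, we likewise take $(1,0)$.

Part (ii). If $(A+BM)v=0$, then (4) gives $v_i(Mv)_i\le0$ for every $i$. Hence $v^TMv\le0$ and $v=0$. ∎

The next lemma is the observation described in the introduction.

LEMMA 2.2. *Fix $t$. Suppose that $\Phi(x',y(x'),t)=0$ for all $x'$ near $x$ and that $y(\cdot)$ is differentiable at $x$. Then*

$$U+R\,\nabla y(x)=0\qquad\text{for every }(U,R,V)\in\partial_C\Phi(x,y(x),t).$$

*Proof.* Put $w(x'):=F(x',y(x'),t)$. By Proposition 2.1,

$$U+R\,\nabla y(x)=A\,\nabla y(x)+B\,\nabla w(x).$$

If $a_i\ne0$, then the nonnegative function $y_i(\cdot)$ vanishes at $x$, so $\nabla y_i(x)=0$. If $b_i\neq0$, then $\nabla w_i(x)=0$ for the same reason. Both terms are therefore zero. ∎

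### 2.2. Properties of the equilibrium.

We call $F$ *uniformly strongly monotone* in $y$ if there is $\alpha>0$ such that

$$(y-y')^T(F(p,y)-F(p,y'))\ge\alpha\|y-y'\|^2\qquad\forall\,y,y'\in\mathbb R^n_+,\ p\in\mathcal P. \tag{5}$$

A function is *piecewise smooth* if it is locally a continuous selection of finitely many $C^1$ functions. For the solution $y(p)$ of (2), we write $\partial_{B,x}y$ and $\partial_xy$ for the two generalized Jacobians of $y(\cdot,t)$, and similarly for $t$. Set

$$\begin{aligned}
S_x(p)&:=\{-R^{-1}U:(U,R,V)\in\partial\Phi(p,y(p))\},\\
S_t(p)&:=\{-R^{-1}V:(U,R,V)\in\partial\Phi(p,y(p))\},
\end{aligned}$$

and define $S^C_x(p)$ and $S^C_t(p)$ in the same way from $\partial_C\Phi$.

THEOREM 2.3. *Let $F$ be continuously differentiable and satisfy* (5), *and let $\phi$ be the min or the Fischer–Burmeister function. Then*

(i) *for every $p\in\mathcal P$, equation* (2) *has a unique solution $y(p)$. Near each $\bar p\in\mathcal P$, this function extends to a Lipschitz solution of* (2) *on an open ball in $\mathbb R^{m+l}$, and any two continuous solutions extending it agree near $\bar p$;*

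(ii) *$y$ is piecewise smooth near each point of $\mathcal P$, jointly in $(x,t)$ and in each of $x$ and $t$ separately;*

(iii) *for $p\in\mathcal P$, all the matrices $R$ above are nonsingular, and*

$$\partial_{B,x}y(p)\subset S_x(p)\subset S^C_x(p),\qquad \partial_xy(p)\subset\operatorname{conv}S_x(p)\subset\operatorname{conv}S^C_x(p).$$

*If $F(\cdot,y,t)$ is $L$-Lipschitz on $\mathcal X$ for all $y\ge0$ and $t\in\mathcal T$, then $y(\cdot,t)$ is $(L/\alpha)$-Lipschitz on $\mathcal X$ for all $t\in\mathcal T$;*

(iv) *for $p\in\mathcal P$,*

$$\partial_{B,t}y(p)\subset S_t(p)\subset S^C_t(p),\qquad \partial_ty(p)\subset\operatorname{conv}S_t(p)\subset\operatorname{conv}S^C_t(p).$$

*If $F(x,y,\cdot)$ is $L$-Lipschitz on $\mathcal T$ for all $x\in\mathcal X$ and $y\ge0$, then $y(x,\cdot)$ is $(L/\alpha)$-Lipschitz on $\mathcal T$ for all $x\in\mathcal X$.*

The extension in part (i) gives the Jacobians a meaning at boundary points of $\mathcal P$. The further hypotheses of [14], namely uniform local Lipschitz continuity in $x$ and positive measure of $\mathcal T$, are not needed.

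*Proof.* Fix $\bar p=(\bar x,\bar t)\in\mathcal P$. Choose $\kappa>4\|F(\bar p,0)\|/\alpha$ and let $K:=\{y\ge0:\|y\|\le\kappa\}$. By (5), $v^T\nabla_yF(\bar p,y)v\ge\alpha\|v\|^2$ for $y>0$, and by continuity for $y\ge0$. Since $K$ is compact, there is an open ball $N$ about $\bar p$ such that

$$4\|F(p,0)\|<\alpha\kappa,\qquad v^T\nabla_yF(p,y)v\ge\tfrac\alpha2\|v\|^2\qquad\forall\,p\in N,\ y\in K,\ v\in\mathbb R^n. \tag{6}$$

Thus, for $p\in N$, the map $F(p,\cdot)$ is strongly monotone on the convex set $K$ with modulus $\alpha/2$.

Part (i). Let $\mathcal C:=\{(y,w):0\le y\perp w\ge0\}$. Any two pairs in $\mathcal C$ satisfy $(y-y')^T(w-w')\le0$. Strong monotonicity and the Cauchy–Schwarz inequality then give

$$\beta\|y-y'\|\le\|(F(p,y)-w)-(F(p,y')-w')\|. \tag{7}$$

This holds with $\beta=\alpha$ if $p\in\mathcal P$, and with $\beta=\alpha/2$ if $p\in N$ and $y,y'\in K$.

For $p\in N$, minimize $\frac12\|F(p,y)-w\|^2$ over $(y,w)\in\mathcal C$ with $y\in K$. The sublevel sets are compact, so a minimizer $(y,w)$ exists. Put

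$$r:=F(p,y)-w,\qquad g:=\nabla_yF(p,y)^Tr.$$

Comparison with $(0,0)$ gives $\|r\|\le\|F(p,0)\|$. Hence (7), with $(y',w')=(0,0)$, yields $\|y\|\le4\|F(p,0)\|/\alpha<\kappa$, so the norm constraint is inactive. The partial derivatives of the objective in $y_i$ and $w_i$ are $g_i$ and $-r_i$. Varying one coordinate at a time, we find that

- $g_i=0$ if $y_i>0$;
- $r_i=0$ if $w_i>0$;
- $g_i\ge0\ge r_i$ if $y_i=w_i=0$.

Therefore $r^T\nabla_yF(p,y)r=\sum_ig_ir_i\le0$, and $r=0$ by (6). So $y$ solves (1).

If $y$ and $y'$ solve (1) at $p$ and $p'$, then (7) becomes

$$\beta\|y-y'\|\le\|F(p,y')-F(p',y')\|. \tag{8}$$

Taking $p=p'$ gives uniqueness in $\mathbb R^n_+$ for $p\in\mathcal P$, and uniqueness in $K$ for $p\in N$. Since $F$ is Lipschitz on the compact convex set $\overline N\times K$, (8) also shows that the solution in $K$ is Lipschitz on $N$. Any continuous solution stays in $K$ near $\bar p$, because $\|y(\bar p)\|<\kappa$, and so it agrees with this one there.

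Part (ii). For $\sigma\subset\{1,\dots,n\}$, let $H_\sigma(p,y)$ have $i$th component $F_i(p,y)$ if $i\in\sigma$, and $y_i$ otherwise. Retain the sets $\sigma$ with $H_\sigma(\bar p,y(\bar p))=0$. For each of them, $\nabla_yH_\sigma(\bar p,y(\bar p))$ is nonsingular by Proposition 2.1(ii). By the classical implicit function theorem, the nearby zeros of $H_\sigma$ form the graph of a $C^1$ function $y^\sigma$.

Each point $(p,y(p))$ is a zero of some $H_\sigma$. For $p$ near $\bar p$, continuity shows that this $\sigma$ is one of the retained sets and that $y(p)=y^\sigma(p)$. Fixing $x$ or $t$ gives the separate statements.

Part (iii). The matrices $R$ are nonsingular by Proposition 2.1 and (6). Let $J=\lim J_k$, where $J_k$ is the derivative of $y(\cdot,\bar t)$ at $x_k\to\bar x$. Choose any

$$(U_k,R_k,V_k)\in\partial_B\Phi(x_k,y(x_k,\bar t),\bar t).$$

Lemma 2.2 gives $U_k+R_kJ_k=0$. A subsequence of these triples converges to some $(U,R,V)\in\partial_B\Phi(\bar p,y(\bar p))$, and hence $J=-R^{-1}U$. The inclusions follow from (3) and by taking convex hulls. The global Lipschitz bound is (8) with $\beta=\alpha$ and $t=t'$.

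Part (iv). Exchange $x$ and $t$ in Lemma 2.2 and in part (iii). ∎

### 2.3. The scalar cases.

The inclusions printed in [14, Theorem 2.3] are

$$\partial_xy(p)\subset S_x(p)\subset S_x^C(p) \tag{9}$$

and

$$\partial_ty(p)\subset S_t(p)\subset S_t^C(p). \tag{10}$$

They are valid for the scalar parameters of the Stackelberg example in [14], as the next result shows.

PROPOSITION 2.4. *Under the assumptions of Theorem* 2.3, (9) *holds on $\mathcal P$ if $n=1$ or $m=1$, and* (10) *holds on $\mathcal P$ if $n=1$ or $l=1$.*

The proof is given in the appendix.

### 2.4. An example.

We now show that (9) and (10) can fail in all remaining dimensions, for both choices of $\phi$. Let $m=n=2$, $\mathcal X=[-1,1]^m$, $\mathcal T=[-1,1]^l$, and

$$F(x,y,t)=M(y-x),\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

This function is globally Lipschitz and satisfies (5) with $\alpha=1$. We have $y(x,t)=x$ for $x>0$ and $y(x,t)=0$ for $x<0$. Thus the convex set $\partial_xy(0,t)$ contains $I$ and $0$, and hence $\frac12I$.

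Suppose that $\frac12I\in S_x^C(0,t)$. By Proposition 2.1, there are diagonal matrices $A$ and $B$ satisfying (4) with

$$0=U+\tfrac12R=-BM+\tfrac12(A+BM).$$

Then $A=BM$. The off-diagonal entries give $b_1=b_2=0$, so $A=0$ as well, which contradicts (4). Hence $\partial_xy(0,t)$ is not contained even in the larger set in (9).

For general $m,n\ge2$, let $F$ be independent of $x_3,\dots,x_m$, and put $F_i=y_i+1$ for $i\ge3$. The same computation applies to the upper left $2\times2$ block. Exchanging $x$ and $t$ disproves (10) whenever $l,n\ge2$.

*Remark* 1. In the optimality condition [14, (48)], the set $S_x$ enters through a linear image inside a set-valued integral over $t$. The Lebesgue integral of a measurable, integrably bounded mapping with nonempty compact values is unchanged when the values are replaced by their convex hulls [1]. For such integrands, the correction does not alter that condition.

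## Appendix.

*Proof of Proposition* 2.4. By symmetry and (3), it suffices to show that every $J\in\partial_xy(\bar p)$ lies in $S_x(\bar p)$, where $\bar p=(\bar x,\bar t)\in\mathcal P$. Write $\bar z=(\bar x,y(\bar p),\bar t)$.

Suppose first that $n=1$. By Theorem 2.3, $J=-\sum_k\lambda_kU_k/R_k$ for some convex weights $\lambda_k$ and triples $(U_k,R_k,V_k)\in\partial\Phi(\bar z)$. The numbers $R_k$ are positive by Proposition 2.1(i) and (6). The convex combination $(U,R,V)$ of these triples with weights proportional to $\lambda_k/R_k$ belongs to $\partial\Phi(\bar z)$ and satisfies $J=-U/R$.

Now suppose that $m=1$, and suppress $\bar t$ in $y$ and in the pieces $y^\sigma$ from the proof of part (ii). The quotient

$$s(x):=\frac{y(x)-y(\bar x)}{x-\bar x}$$

is continuous on each side of $\bar x$. Its distance from the finite set of vectors $(y^\sigma)'(\bar x)$ tends to zero as $x\to\bar x$. By connectedness, it has a right limit $J^+$ and a left limit $J^-$.

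If $y$ is differentiable at a nearby point $x\ne\bar x$, then some piece agrees with $y$ along a sequence of distinct points tending to $x$. This piece has the same value and derivative as $y$ at $x$. The pieces are $C^1$ and all equal $y(\bar x)$ at $\bar x$, so $y'(x)-s(x)\to0$ as such points $x$ tend to $\bar x$. If $y'(\bar x)$ exists, it equals $J^+$. Consequently $\partial_By(\bar x)\subset\{J^+,J^-\}$, and for some $\lambda\in[0,1]$,

$$J=\lambda J^++(1-\lambda)J^-=\lim_{\epsilon\downarrow0}J_\epsilon,\qquad J_\epsilon:=\frac{y(\bar x+\lambda\epsilon)-y(\bar x-(1-\lambda)\epsilon)}{\epsilon}.$$

We use the mean value theorem [4, Proposition 2.6.5]: if $H$ is Lipschitz on an open convex set containing $z$ and $z'$, then $H(z')-H(z)=G(z'-z)$ for some

$$G\in\operatorname{conv}\bigcup_{\zeta\in[z,z']}\partial H(\zeta).$$

Apply it to $\Phi$ at the two points of the solution graph that define $J_\epsilon$. Since $\Phi$ vanishes at both, we obtain $G_\epsilon=(U_\epsilon,R_\epsilon,V_\epsilon)$ with $U_\epsilon+R_\epsilon J_\epsilon=0$.

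The mapping $\partial_B\Phi$ is locally bounded and has a closed graph. Hence the distance from $G_\epsilon$ to the compact convex set $\partial\Phi(\bar z)$ tends to zero. A cluster point $(U,R,V)$ of $G_\epsilon$ therefore lies in $\partial\Phi(\bar z)$ and satisfies $U+RJ=0$. Thus $J\in S_x(\bar p)$. ∎
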